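# Overcomplete tensor decompositions with oblivious errors and smoothed components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sum-of-squares algorithm that finds a component of a 3-tensor using the randomness of that component alone. As a consequence, for every constant $C$, we decompose random 3-tensors of rank $Cd^{1.5}$ in polynomial time under any error that is independent of the components, has Frobenius norm at most $Cd^{3/4}$, and has injective norm bounded away from $1$ from below. The threshold $1$ is optimal. Earlier algorithms near this rank needed an efficient certificate that the error is small. For smoothed 3-tensors of the same rank, with arbitrary base vectors and perturbations of constant size, we compute a list that approximates every component outside a common subspace of dimension $o(d)$.

The main new step is to perturb the relaxation by random polynomials that imitate the test used in the analysis.

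## 1 Introduction

A symmetric 3-tensor over $\mathbb R^d$ has enough entries to determine far more than $d$ rank-one summands. This makes third moments useful for learning models with many latent variables. Finding the summands is NP-hard in general [HL13], so efficient algorithms need assumptions.

We study the problem of recovering $a_1,\dots,a_n\in\mathbb R^d$ from
$$T=\sum_{i=1}^n a_i^{\otimes3}+E,\tag{1.1}$$
where $n\gg d$ and $E$ is a symmetric error tensor. How much must we assume about the rest of $T$ in order to find $a_i$?

For generic components, algebraic methods reach rank $(2-\varepsilon)d$ [KMW24]. For random components, Ge and Ma [GM15] reached rank $d^{1.5}/\operatorname{polylog}d$ in quasi-polynomial time, and Ma, Shi and Steurer [MSS16] made the running time polynomial. Faster spectral algorithms appear in [HSSS16, DdL+22]. Recently Jha, Mazzali and Xu [JMX26] decomposed noiseless random Boolean tensors of rank $d^{1.5}\sqrt\ell/\operatorname{polylog}d$ in time $d^{\tilde O(\ell)}$. Low-degree lower bounds suggest that the exponent $1.5$ is optimal for polynomial time [Wei23].

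The sum-of-squares algorithms among these rest on a certificate that the cubic form of $T$ is small away from the components. Their analyses take all components to be random, and they tolerate only errors that are certifiably small. For $n=1$, several works treat heavy-tailed errors with independent entries [AY21, dNNS22].

Our algorithm needs no such certificate for its input. The certificates that it uses concern random polynomials that it generates itself.

### 1.1 Results for tensor decomposition

Write $\|E\|_{\rm inj}$ for the maximum of $E(u,v,w)$ over unit vectors, and $\|E\|_{\{1\},\{2,3\}}$ for the spectral norm of the $d\times d^2$ unfolding. Then
$$\|E\|_{\rm inj}\le\|E\|_{\{1\},\{2,3\}}\le\|E\|_F\le\sqrt d\,\|E\|_{\{1\},\{2,3\}}.$$
Our algorithms are randomized. They take a parameter $s\in[d^{1.5},d^{1.7}]$ and run in time $d^{O(s^2/d^3)}$, which is **polynomial for $s=Cd^{1.5}$ with any constant $C$**.

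**Random vectors.** Theorem 1.2 of [MSS16] recovers random unit vectors with squared Hausdorff distance $O\big((n/d^{1.5})^{\Omega(1)}+\|E\|_{\{1\},\{2,3\}}\big)$. We strengthen it as follows.

**Theorem 1.1.** *For every constant $\delta\in(0,1)$ there is an algorithm with running time $d^{O(s^2/d^3)}$ and the following guarantees. Let $a_1,\dots,a_n$ in (1.1) be independent uniform unit vectors, and put $\theta=(s/d^2)^{1/4}$.*

*(a) Let $E$ be any fixed symmetric tensor with*
$$\|E\|_{\rm inj}\le1-\delta,\qquad n+\|E\|_F^2\le s.$$
*With probability $1-d^{-\omega(1)}$, the output has Hausdorff distance $\tilde O(\theta)$ from $\{a_1,\dots,a_n\}$.*

*(b) Let $n\le d^{1.5}/\operatorname{polylog}d$, and let $E$ depend arbitrarily on the components. With the same probability, the distance is $\tilde O(\theta)+O(\|E\|_{\{1\},\{2,3\}})$.*

Part (a) is the new guarantee. Part (b) calls the algorithm of [MSS16] and shows that its guarantee is retained.

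The bound of [MSS16] is informative only when $\|E\|_{\{1\},\{2,3\}}$ is a small constant. In polynomial time, part (a) allows this norm to be $Cd^{1/4}$, subject to the bound on the injective norm. The accuracy is then $\tilde O(d^{-1/8})$, even when $\|E\|_{\rm inj}=0.99$. The authors of [MSS16] also allow a sum-of-squares relaxation of the injective norm. Part (a) uses the injective norm itself.

There is an obstacle to weakening each hypothesis of (a).

- *The threshold $1$ is optimal.* If $E=a_{n+1}^{\otimes3}$ for one more random vector, then by symmetry no algorithm can tell which summand is the error.
- *The Frobenius bound matches tensor PCA.* This is the case of $n=1$ and Gaussian $E$. Our running time agrees with the known tradeoff [WEM19, KX25, Li25], which is conjectured to be essentially optimal [KWB19].
- *Independence is needed under the same conjecture.* An adaptive error can be Gaussian, with entries of size $q^{-0.6}$, on a subspace of dimension $q=d^{0.8}$ that contains $a_1$. It satisfies both norm bounds and creates a tensor PCA instance in the conjecturally hard regime.

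**Smoothed vectors.** Call $a=b+\rho\gamma$ *$\rho$-smoothed* if $b$ is fixed, $\|b\|\le1$, and $\gamma$ is either $\mathcal N(0,I/d)$ or uniform on the unit sphere [BCMV14]. Say that a symmetric tensor $N$ has *size at most $s$* if
$$N=\sum_jc_j^{\otimes3}+N_2\qquad\text{with}\qquad\sum_j\|c_j\|^3+\|N_2\|_F^2\le s.$$
The next theorem finds one smoothed component among $s$ worst-case ones.

**Theorem 1.2.** *For all constants $\rho,\varepsilon\in(0,1]$ there is an algorithm with running time $d^{O(s^2/d^3)}$ and the following guarantee. Let $N$ be any fixed tensor of size at most $s$, and let $a=b+\rho\gamma$ be $\rho$-smoothed. Given $T=a^{\otimes3}+N$, the algorithm outputs a subspace $H$ and a list of $d^{O(1)}$ vectors. With probability $1-e^{-\Omega(d)}$:*

1. *$\dim H\le d^{0.99}$, and the list has a vector within $\varepsilon$ of the projection of $a$ onto $H^\perp$;*
2. *if $b=0$, or if $\|N\|_{\{1\},\{2,3\}}\le d^{0.48}$, the list has a vector within $2\varepsilon$ of $a$.*

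**Corollary 1.3.** *Let $a_i=b_i+\rho\gamma_i$ be independent $\rho$-smoothed vectors with arbitrary base vectors. Let $E$ be fixed, with $27n+\|E\|_F^2\le s$. On input (1.1), conclusion 1 holds for all $a_i$ simultaneously with probability $1-e^{-\Omega(d)}$. If also $n\ge d$ and $\|\sum_ib_ib_i^{\mathsf T}\|=O(n/d)$, then all but $O(nd^{-0.01})$ components are within $2\varepsilon$ of the list.*

*Proof.* Apply Theorem 1.2 conditionally on $N=T-a_i^{\otimes3}$ and take a union bound. For the last claim, the squared projections of the $a_i$ onto $H$ sum to at most $\dim H\cdot\|\sum_ia_ia_i^{\mathsf T}\|=O(nd^{-0.01})$. ∎

Ma, Shi and Steurer asked for an algorithm for smoothed 3-tensors even at rank $d^{1.01}$. Corollary 1.3 reaches rank $Cd^{1.5}$ in polynomial time and $\Omega(d^{1.7})$ in subexponential time. It is a partial answer: $\rho$ and $\varepsilon$ are constants, the list may contain extra vectors, and in general we do not recover the projections onto $H$.

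## 2 Techniques

### 2.1 Decoys

Suppose we fit a pseudo-distribution to $T=a^{\otimes3}+N$. It might explain $a^{\otimes 3}$ by a little mass on vectors correlated with $a$, which rounding can detect. It might instead use much mass on nearly orthogonal vectors, which rounding cannot detect. The second contribution is measured by a truncated cubic polynomial built from test vectors correlated with $a$.

We do not know these test vectors, but we can draw random ones. We add a random number of the resulting polynomials, called *decoys*, to the objective. Their sum has bounded sum-of-squares norm, so a typical additional decoy changes the optimum very little. Hence all near-optimal solutions roughly agree on a fresh decoy. This use of random perturbations is related to following the perturbed leader [KV05].

A solution for $T$ becomes a near-optimal solution for $N$ when we add one atom. The set of good test vectors depends only on $N$ and the decoys. By concentration of measure, it contains vectors correlated with the smoothed vector $a$.

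### 2.2 From stability to a component

The argument shows that $\langle a,v\rangle$ is controlled by two computable seminorms of $v$. One is small on most vectors. In the other, the unit ball has a cover of polynomial size. We can therefore guess the cell of a good test vector $h$ and find a substitute $v$ by convex programming.

We also require that the slice $T(v,\cdot,\cdot)$ have few large singular values. Its top singular space then approximately contains $a$. To make this requirement feasible, we first subtract a coarse estimate of $N$. Gaussian noise, used as in differential privacy [DKM+06], keeps that estimate nearly independent of $a$.

## 3 Preliminaries

Throughout, $d$ is sufficiently large. The notation $O(\cdot)$ may hide dependence on constant parameters, and $\tilde O(\cdot)$ also hides powers of $\log d$. **The symbols $\lesssim,\gtrsim$ hide absolute constants only.** We write w.h.p. for probability $1-d^{-\omega(1)}$. For a symmetric tensor, $T(u)$ is the matrix $T(u,\cdot,\cdot)$. As in [MSS16], we suppress the precision of convex optimization and linear algebra.

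### 3.1 Pseudo-distributions

Let $U_1,U_2,U_3$ be disjoint coordinate subspaces of $\mathbb R^d$, with indeterminates $x\in U_1$, $y\in U_2$, $z\in U_3$. A *pseudo-measure* of even degree $\ell$ is a linear functional $\nu$ on polynomials of degree at most $\ell$ that is nonnegative on squares and respects the identities $\|x\|^2=\|y\|^2=\|z\|^2=1$. It is a pseudo-expectation scaled by its *mass* $\nu(1)$. Pseudo-measures obey the Cauchy–Schwarz inequality, and we can optimize over them in time $d^{O(\ell)}$.

Let $\|p\|_{\rm sos}$ be the maximum of $|\nu(p)|$ over pseudo-measures of mass $1$. If $X,Y$ are tensor products of at most $\ell/2$ factors from $x,y,(x+y)/\sqrt2$, then
$$\|X^{\mathsf T}KY\|_{\rm sos}\le\|K\|.\tag{3.1}$$

### 3.2 Random matrices

We use concentration of measure for Gaussians and products of spheres, and three standard facts.

**(F1)** [Tro15] Let $W_i$ be fixed $D_1\times D_2$ matrices, and let $\sigma^2=\max\{\|\sum W_iW_i^{\mathsf T}\|,\|\sum W_i^{\mathsf T}W_i\|\}$. For independent signs or standard Gaussians $\xi_i$, the norm of $\sum\xi_iW_i$ has mean at most $\sigma\sqrt{2\log(D_1+D_2)}$. It exceeds $t\sigma$ with probability at most $(D_1+D_2)e^{-t^2/2}$.

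**(F2)** [Ver18] A standard Gaussian matrix $G$ with $q$ rows satisfies $\mathbb E\|GA\|\le\sqrt q\|A\|+\|A\|_F$. By Jensen's inequality, moment bounds for expressions linear in independent $\mathcal N(0,I/q)$ vectors transfer to uniform unit vectors, up to a factor $2$. For $d\le M\le d^2$ uniform unit vectors $f_j$ in dimension $\Omega(d)$, w.h.p. $\|\sum f_jf_j^{\mathsf T}\|=O(M/d)$ and all pairwise inner products are $\tilde O(d^{-1/2})$.

**(F3)** For a uniformly random bipartition $(I,J)$ of the indices, $\sum_{i\ne j}A_{ij}=4\,\mathbb E\sum_{i\in I,j\in J}A_{ij}$. So an expected norm can be bounded one bipartition at a time.

## 4 Rounding pseudo-distributions

Let $\nu$ have degree at least $2q+2$. Give the polynomials of degree at most $q$ the inner product $\nu(pp')$, and divide out its null space. For $v\in U_3$, define a symmetric operator $Z_v$ on this space by
$$\langle p,Z_vp'\rangle=\nu\big(pp'\langle v,z\rangle\big).$$
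It is well defined by Cauchy–Schwarz.

The following theorem combines the Gaussian contractions of [MSS16] with the standard proof of the dual Sudakov inequality [LT91]. Because we work in the inner product of $\nu$, no entropy constraint is needed.

**Theorem 4.1.** *We have $\|Z_v\|\le\|v\|$. Let $D=d^{O(q)}$ bound the dimension of the space, let $\tau>0$, and put $R=2\sqrt{2\log 2D}/\tau$. For $\xi\sim\mathcal N(0,R^{-2}I)$ in $U_3$ and every unit $h\in U_3$,*
$$\Pr\{\|Z_h-Z_\xi\|\le\tau\}\ge\tfrac12(2D)^{-4/\tau^2}.$$

*Proof.* Cauchy–Schwarz gives $\|Z_vp\|^2\le\nu(p^2\langle v,z\rangle^2)$, which proves the first claim. Summing over an orthonormal basis of $U_3$ gives $\sum_eZ_e^2\preceq I$. By (F1) and Markov's inequality, $\xi$ lies in the symmetric set $\mathcal C=\{v:\|Z_v\|\le\tau\}$ with probability at least $1/2$. Finally,
$$\Pr\{\xi\in h+\mathcal C\}=e^{-R^2/2}\,\mathbb E\big[\mathbf 1_{\mathcal C}(\xi)\cosh(R^2\langle h,\xi\rangle)\big]\ge\tfrac12e^{-R^2/2}.\qquad∎$$

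## 5 List decoding with sum-of-squares

In this section we prove Theorem 1.2. We assume $\|a\|\le3$, which fails with probability $e^{-\Omega(d)}$.

### 5.1 The perturbed relaxation

For a sufficiently small absolute constant $c$, set
$$\eta=c\rho^6,\qquad r=\lceil\eta^{-2}\rceil,\qquad k=2r^3,\qquad M=\lceil\eta^{-2}s\rceil,\qquad\tau=\eta/\sqrt k.$$
Let $U_1,U_2$ have dimension $\lfloor d/3\rfloor$, and let $U_3$ have dimension $\lfloor\eta d\rfloor$. For a pair $\pi=(f,g)$ of unit vectors in $U_1\times U_2$, define
$$\psi_\pi=\langle f,x\rangle\langle g,y\rangle,\qquad\phi_\pi=\psi_\pi(1-\psi_\pi^2)^k,\qquad F_\pi=\psi_\pi-\phi_\pi.$$
Thus $\phi_\pi$ retains the small values of $\psi_\pi$, and $F_\pi$ retains the large ones.

Write $F_\pi=\psi_\pi\chi$ with $\chi=1-(1-\psi_\pi^2)^k$. Both $k\psi_\pi^2-\chi$ and $\chi(1-\chi)$ are nonnegative combinations of products of $\psi_\pi^2$ and $1-\psi_\pi^2$, which are sums of squares on the spheres. So $\nu(\chi^2)\le k\,\nu(\psi_\pi^2)$. With $q=4k$ in Section 4, every pseudo-measure therefore satisfies
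$$|\nu(F_\pi\langle v,z\rangle)|\le\sqrt k\,\nu(\psi_\pi^2)\,\|Z_v\|\le\sqrt k\,\nu(\psi_\pi^2)\,\|v\|.\tag{5.1}$$

A *decoy* is the polynomial
$$p_{\pi,h}=\eta^{-1}\phi_\pi\langle h,z\rangle+\psi_\pi^2,$$
where $f,g$ and $h\in U_3$ are independent uniform unit vectors. Let $Q_t$ be a sum of $t$ independent decoys. The next proposition, proved in Section 6, fixes the degree of our relaxation.

**Proposition 5.1.** *There is a degree $\ell=O(s^2/d^3)$, with $\ell\ge8k+2$, at which $\mathbb E\|Q_t\|_{\rm sos}^2\lesssim1$ for all $t\le M$.*

Let $Q=Q_t$ for a uniform $t\in\{0,\dots,M-1\}$. For a tensor $S$, let $\bar S$ be its $U_1\otimes U_2\otimes U_3$ block, and define the concave objective
$$\operatorname{obj}_S(\nu)=\nu(Q)-\frac{\nu(1)^2}M-\eta^{-2}\big\|\nu(x\otimes y\otimes z)-\bar S\big\|_F^2.$$
The penalty on the mass ensures that the maximum is attained. Let $\mathcal K_S(\Delta)$ be the convex set of pseudo-measures whose value is within $\Delta$ of the maximum. Define a seminorm on $U_3$ by
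$$\Phi_S^\Delta(v)=\mathbb E_\pi\sup_{\nu\in\mathcal K_S(\Delta)}|\nu(F_\pi\langle v,z\rangle)|.$$

Write the block of $a^{\otimes3}$ as $\lambda\,x^*\otimes y^*\otimes z^*$, where $x^*,y^*,z^*$ are the normalized projections of $a$ and $0\le\lambda\le27$. Let $\mu_\pm$ be the point mass of weight $\lambda$ at $(x^*,y^*,\pm z^*)$.

**Proposition 5.2.** *There are absolute constants $C,\Delta$ such that, for each $N$ of size at most $s$, the following hold with probability at least $1/2$ over $Q$.*

1. *$\mathbb E_\pi\sup_{\nu\in\mathcal K_N(3\Delta)}\nu(\psi_\pi^2)\le C$ and $\mathbb E_h\Phi_N^{3\Delta}(h)\le C\eta$.*
2. *For all $\|a\|\le3$ and $j\in\{0,1,2\}$, with $T=N+a^{\otimes 3}$,*
$$\mathcal K_N(j\Delta)+\mu_+\subseteq\mathcal K_T((j+1)\Delta),\qquad\mathcal K_T(j\Delta)+\mu_-\subseteq\mathcal K_N((j+1)\Delta).$$

Call such a $Q$ *good*. This property does not depend on $a$. Since $\mathbb E_\pi|F_\pi(x^*,y^*)|=o(1)$, a good $Q$ satisfies
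$$\Phi_N^\Delta(v)-o(1)\le\Phi_T^{2\Delta}(v)\le\Phi_N^{3\Delta}(v)+o(1)\qquad\text{for }\|v\|\le2.\tag{5.2}$$

**Proposition 5.3.** *Fix a good $Q$. With probability $1-e^{-\Omega(d)}$ over $a$, the operators $Z_v$ of any maximizer of $\operatorname{obj}_T$ satisfy*
$$\rho^2|\langle a,v\rangle|\lesssim\sqrt k\,\|Z_v\|+\Phi_N^\Delta(v)+\eta\qquad\text{for all }v\in U_3\text{ with }\|v\|\le2.$$

Let $\mathcal B$ be the convex set of third moments of degree-4 pseudo-measures of mass at most $s$ on the unit sphere of $\mathbb R^d$. Let $\Pi_{\mathcal B}$ be the Euclidean projection onto $\mathcal B$. Let $G$ be a 3-tensor with independent standard Gaussian entries, and put $\sigma_0=(\log d)/\sqrt d$.

**Proposition 5.4.** *With probability $1-e^{-\Omega(d)}$, we have $\|N-\Pi_{\mathcal B}(N+\sigma_0G)\|_F\le d^{0.98}$.*

### 5.2 The algorithm

**Algorithm 1** (list decoding).

**Given:** $T$ and $s$. **Find:** a subspace $H$ and a list of vectors.

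1. Put $\hat N=\Pi_{\mathcal B}(T+\sigma_0G)$.
2. Put $T'=T-\hat N$ and $L=d^{0.49}$. Define $\Sigma\succeq0$ by $u^{\mathsf T}\Sigma u=\|T'(u)\|_F^2$. Let $H$ be spanned by its eigenvectors with eigenvalue above $L^2$. Let $P$ project onto $H^\perp$, and put $A=(I+\Sigma/L^2)^{-1/2}$.
3. Repeat $d$ times:
   - Draw $Q$, maximize $\operatorname{obj}_T$, and form the operators $Z_v$. Define $\hat\Phi$ like $\Phi_T^{2\Delta}$, but average over $d^6$ sampled pairs $\pi$.
   - Draw $d^{O(1)}$ vectors $\xi$ as in Theorem 4.1. For each, look for $v\in U_3$ with
   $$\begin{gathered}\|v\|\le1,\qquad\|Z_v-Z_\xi\|\le\tau,\qquad\hat\Phi(v)\le5C\eta,\\ \|T'(v)\|_F\le L,\qquad\|PT'(v)A\|_{S_{200}}\le30,\end{gathered}\tag{5.3}$$
   where $S_{200}$ denotes the Schatten norm.
   - If $v$ is found, take the span of the left singular vectors of $PT'(v)A$ with singular value at least $\varepsilon\rho^2\eta/500$. Add an $\varepsilon/2$-net of its ball of radius $3$ to the list.
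4. Run steps 2 and 3 again with $\hat N=0$. Output both lists and the first subspace $H$.

The constraints (5.3) are convex, and $\hat\Phi$ can be evaluated by polynomially many convex programs. The Schatten bound gives each span constant dimension. So the list has polynomial size and the running time is $d^{O(\ell)}$.

We first derive the theorem from the propositions.

*Proof of Theorem 1.2.* Consider the modified experiment in which step 1 uses $N+\sigma_0G$ in place of $T+\sigma_0G$. For fixed $a$, the likelihood ratio between these two Gaussians has second moment $\exp(\|a\|^6/\sigma_0^2)=e^{o(d)}$. By Cauchy–Schwarz, it suffices to prove failure probability $e^{-\Omega(d)}$ in the modified experiment.

There $N'=N-\hat N$ is independent of $a$, and $T'=a^{\otimes3}+N'$. By Proposition 5.4 we may fix $N'$ with $\|N'\|_F\le d^{0.98}$. Then $\dim H\le\|T'\|_F^2/L^2\le d^{0.99}$.

Except with probability $2^{-d}$, some repetition draws a good $Q$. Fix the first one. The members of $\mathcal K_T(2\Delta)$ have mass $O(M)$, as the proof of Proposition 5.2 shows. So (5.1), Hoeffding's inequality and a net give $|\hat\Phi(v)-\Phi_T^{2\Delta}(v)|=o(1)$ for all $\|v\|\le2$, except with probability $e^{-\Omega(d)}$.

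*A feasible point.* Let $\mathcal E=\{u:\|u\|\le1,\ \|N'(u)\|_F\le2L\}$. It contains the images of the unit ball under $P$ and $A$, and every solution of (5.3). By Proposition 5.2 and Lemma A.2, at least half of the unit vectors $h\in U_3$ satisfy
$$\Phi_N^{3\Delta}(h)\le4C\eta,\qquad\|N'(h)\|_F\le L/2,\qquad\sup_{u,u'\in\mathcal E}|N'(h,u,u')|=\tilde O(d^{-0.01}).\tag{5.4}$$
These conditions do not involve $a$. By Lemma A.1, except with probability $e^{-\Omega(d)}$, one such $h$ has $\langle a,h\rangle\ge\rho\sqrt\eta/6$.

The matrix $PT'(h)A$ is a rank-one matrix of norm at most $27$ plus a matrix of norm $\tilde O(d^{-0.01})$. Its Schatten norm is therefore at most $27+\tilde O(d^{0.005-0.01})\le30$. By (5.2) and (5.4), $h$ meets every constraint of (5.3) that does not involve $\xi$. By Theorem 4.1, it meets the remaining constraint for some drawn $\xi$, except with probability $e^{-d}$.

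*Every solution is useful.* Let $v$ be the solution found for this $\xi$. Then $\|Z_{v-h}\|\le2\tau$, and (5.2) gives $\Phi_N^\Delta(v-h)\lesssim\eta$. Proposition 5.3 yields $|\langle a,v-h\rangle|\lesssim\eta/\rho^2$. Since $\eta=c\rho^6$, we obtain $\langle a,v\rangle\ge\rho\sqrt\eta/12$.

Next, $\|A^{-1}h\|^2=1+\|T'(h)\|_F^2/L^2\le2$. By (5.4) and the symmetry of $T'$,
$$\big(PT'(v)A\big)A^{-1}h=\langle a,v\rangle\langle a,h\rangle\,Pa+o(1).$$
The coefficient of $Pa$ is at least $\rho^2\eta/72$. Hence $Pa$ is within $72\sqrt2\,\varepsilon/500+o(1)\le\varepsilon/2$ of the span chosen in step 3. This proves conclusion 1.

*The two special cases.* Suppose $b=0$. At least half of all unit vectors $u$ have $\|N'(u)\|_F\le2d^{0.48}$, and these satisfy $\|(I-P)u\|\le\|T'(u)\|_F/L=o(1)$. Except with probability $e^{-\Omega(d)}$, we have $\|a\|\le2$ and the direction of $a$ is within $\varepsilon/3$ of such a $u$. Then $\|a-Pa\|\le\varepsilon$.

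Suppose instead $\|N\|_{\{1\},\{2,3\}}\le d^{0.48}$. Then $\|N\|_F\le d^{0.98}$, so the argument above applies to the run with $\hat N=0$. In that run $P=I$. ∎

### 5.3 Stability of near-optimal solutions

*Proof of Proposition 5.2.* Take the $Q_t$ to be the partial sums of one sequence of decoys $p_1,p_2,\dots$. Let $V_t$ be the maximum of $\operatorname{obj}_N$ when $Q=Q_t$, and let $\nu_t$ attain it. For a decoy $p$, put
$$B_t(p)=\max_\nu\{\operatorname{obj}_N(\nu)+\nu(p)\}-V_t-\nu_t(p)\ge0.$$
Then $B_t(p_{t+1})=V_{t+1}-V_t-\nu_t(p_{t+1})$. Since $h$ is symmetric and $\psi_\pi^2$ is a square, $\mathbb E\,\nu_t(p_{t+1})\ge0$.

The vectors $c_j$ in the definition of size give an actual measure of mass at most $s$ whose third moment is within $\sqrt s$ of $\bar N$. Hence $V_0\ge-2M$. Also $V_M\le M\|Q_M\|_{\rm sos}^2/4$. By Proposition 5.1,
$$\frac1M\sum_{t<M}\mathbb E\,B_t(p_{t+1})\le\frac{\mathbb EV_M-V_0}M\lesssim1.$$
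So with probability at least $1/2$ over $t$ and $Q_t$, both $\|Q\|_{\rm sos}\lesssim1$ and $\mathbb E_pB_t(p)\lesssim1$. Fix such a choice.

The same actual measure, with $\mu_+$ added in the case of $T$, shows that both maxima are at least $-C'M$ for an absolute constant $C'$. Thus every $\nu$ within $M$ of either maximum has mass $\lesssim M$. Adding $\mu_+$ to such a $\nu$ while replacing $N$ by $T$ leaves the residual unchanged. So does adding $\mu_-$ while replacing $T$ by $N$. Each operation therefore changes the objective by at most an absolute constant, which we call $\Delta/2$. The two maxima then differ by at most $\Delta/2$, and claim 2 follows.

Now let $\nu\in\mathcal K_N(3\Delta)$. By the definition of $B_t$, we have $(\nu-\nu_t)(p)\le3\Delta+B_t(p)$. Choosing the better sign of $h$ gives
$$\eta^{-1}\big|(\nu-\nu_t)(\phi_\pi\langle h,z\rangle)\big|+\nu(\psi_\pi^2)\le3\Delta+B_t(p_{\pi,h})+B_t(p_{\pi,-h})+\nu_t(\psi_\pi^2).\tag{5.5}$$
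The right side does not depend on $\nu$. Its mean is $\lesssim1$, because $\mathbb E_\pi\nu_t(\psi_\pi^2)=O(M/d^2)=o(1)$. This proves the first half of claim 1.

The quadratic penalty and the optimality of $\nu_t$ give $\eta^{-2}\|(\nu-\nu_t)(x\otimes y\otimes z)\|_F^2\le3\Delta$. Using $F_\pi=\psi_\pi-\phi_\pi$, and (5.1) for $\nu_t$, we get
$$|\nu(F_\pi\langle h,z\rangle)|\le\eta\sqrt{3\Delta}+\big|(\nu-\nu_t)(\phi_\pi\langle h,z\rangle)\big|+\sqrt k\,\nu_t(\psi_\pi^2).$$
Take the supremum over $\nu$ and the mean over $\pi,h$. By (5.5), the result is $\lesssim\eta$. ∎

*Proof of Proposition 5.3.* Fix $v\in U_3$. By Markov's inequality, at least half of all pairs $\pi$ satisfy
$$|\nu(F_\pi\langle v,z\rangle)|\le4\Phi_N^\Delta(v)\quad\text{and}\quad\nu(\psi_\pi^2)\le4C\qquad\text{for all }\nu\in\mathcal K_N(\Delta).$$
This set of pairs does not depend on $a$. By Lemma A.1, it contains a pair $(f,g)$ with $\langle a,f\rangle,\langle a,g\rangle\gtrsim\rho$, except with probability $e^{-c'd}$ for an absolute constant $c'>0$.

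For this pair, $\psi^*=\psi_\pi(x^*,y^*)\gtrsim\rho^2$, so $(1-\psi^{*2})^k\le1/2$. Therefore
$$\mu_-(F_\pi\langle v,z\rangle)=-\beta\langle a,v\rangle,\qquad\beta=\langle a,f\rangle\langle a,g\rangle\big(1-(1-\psi^{*2})^k\big)\gtrsim\rho^2.$$
If $\nu_T$ maximizes $\operatorname{obj}_T$, then $\nu_T+\mu_-\in\mathcal K_N(\Delta)$. In particular $\nu_T(\psi_\pi^2)\le4C$, and (5.1) gives
$$\beta|\langle a,v\rangle|\le4C\sqrt k\,\|Z_v\|+4\Phi_N^\Delta(v).$$

Take a union bound over a $\tau$-net of the ball of radius $2$ in $U_3$. The net has at most $(6/\tau)^{\eta d}\le e^{c'd/2}$ points, because $\tau\gtrsim\eta^4$ and $\eta$ is small. By (5.1) and Proposition 5.2, each of $|\langle a,v\rangle|$, $\sqrt k\|Z_v\|$ and $\Phi_N^\Delta(v)$ has Lipschitz constant $\lesssim\sqrt k$. Passing from the net to the ball thus costs $\lesssim\sqrt k\,\tau=\eta$. ∎

*Proof of Proposition 5.4.* Hopkins, Shi and Steurer [HSS15] show that, with probability $1-o(1)$, every degree-4 pseudo-expectation on the sphere has $|\tilde{\mathbb E}\langle G,u^{\otimes3}\rangle|\le\tilde O(d^{3/4})$. The supremum is $1$-Lipschitz in $G$, since $\|\tilde{\mathbb E}u^{\otimes3}\|_F\le1$. So a bound of the same order holds with probability $1-e^{-\Omega(d)}$.

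Write $N=N_1+N_2$ with $N_1\in\mathcal B$ and $\|N_2\|_F^2\le s$. Let $\hat N=\Pi_{\mathcal B}(N+\sigma_0G)$. The optimality condition for the projection gives
$$\|\hat N-N_1\|_F^2\le\langle N_2+\sigma_0G,\hat N-N_1\rangle\le\sqrt s\,\|\hat N-N_1\|_F+\tilde O(s\sigma_0d^{3/4}).$$
Hence $\|N-\hat N\|_F^2=\tilde O(sd^{1/4})\le d^{1.96}$. ∎

## 6 Spectral norms and random decoys

We prove Proposition 5.1. Let $(f_j,g_j,h_j)$ define the $j$th decoy. Write $x_j=\langle f_j,x\rangle$, $y_j=\langle g_j,y\rangle$, $\psi_j=x_jy_j$ and $\phi_j=\psi_j(1-\psi_j^2)^k$. All sums have at most $M=O(d^{1.7})$ indices. All norms below are polynomially bounded, so events of probability $d^{-\omega(1)}$ do not affect their moments.

**Lemma 6.1.** *At a sufficiently large constant degree, $\mathbb E\|\sum_j\psi_j^2\|_{\rm sos}^2\lesssim1$ and $\mathbb E\|\sum_j\phi_j^2\|_{\rm sos}\lesssim\eta^2$.*

**Lemma 6.2.** *For odd constants $\alpha,\beta$, let $O_{\alpha\beta}=\sum_{i\ne j}\langle h_i,h_j\rangle\psi_i^\alpha\psi_j^\beta$. If $(\alpha,\beta)\ne(1,1)$, then $\mathbb E\|O_{\alpha\beta}\|_{\rm sos}=\tilde O(\sqrt M/d)$ at constant degree. For $1\le m\le\sqrt d$, at degree $2m+2$,*
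$$\mathbb E\|O_{11}\|_{\rm sos}\le O\Big(\frac M{d^{3/2}\sqrt m}\Big)+\tilde O\Big(\frac{\sqrt M}d\Big).$$

*Proof of Proposition 5.1.* We eliminate $z$ by Cauchy–Schwarz, as in [GM15]:
$$\Big\|\sum_j\phi_j\langle h_j,z\rangle\Big\|_{\rm sos}^2\le\Big\|\sum_j\phi_j^2\Big\|_{\rm sos}+\Big\|\sum_{i\ne j}\langle h_i,h_j\rangle\phi_i\phi_j\Big\|_{\rm sos}.$$
The last polynomial is $O_{11}$ plus a fixed linear combination of other $O_{\alpha\beta}$. For a suitable $m=O(M^2/d^3)=O(d^{0.4})$, the two lemmas show that the right side has mean $\lesssim\eta^2$. Divide by $\eta^2$ and use the first bound of Lemma 6.1. ∎

### 6.1 Rank-one sums with matrix coefficients

To stay in polynomial time we need one estimate without a logarithmic loss. Its proof follows the moment comparison method of [HT99, Buc01].

**Lemma 6.3.** *Let $f_i,g_i$ be independent uniform unit vectors in $\mathbb R^p$, with $p\ge2$. Let $W_i$ be fixed $D\times D$ matrices with $\log D\le p$. Suppose $\|W_i\|\le R$ and $\|\sum W_iW_i^{\mathsf T}\|,\|\sum W_i^{\mathsf T}W_i\|\le\sigma^2$. Then $Y=\sum_if_ig_i^{\mathsf T}\otimes W_i$ satisfies*
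$$(\mathbb E\|Y\|^4)^{1/4}\lesssim R+\sigma/\sqrt p.$$

*Proof.* By (F2) we may take $f_i,g_i\sim\mathcal N(0,I/p)$. Wick's formula gives
$$\mathbb E\operatorname{tr}(YY^{\mathsf T})^p=\sum_{\mathcal P}c_{\mathcal P}\operatorname{tr}\sum_{\mathbf i\sim\mathcal P}W_{i_1}W_{i_2}^{\mathsf T}\cdots W_{i_{2p}}^{\mathsf T}.$$
Here $\mathcal P$ ranges over partitions of $[2p]$ without singletons, each arising as the join of a pairing of the $f$'s and a pairing of the $g$'s. The notation $\mathbf i\sim\mathcal P$ means that $\mathbf i$ is constant on each block. Different blocks may share a value. The coefficients $c_{\mathcal P}\ge0$ depend only on $\mathcal P$ and $p$.

To bound the inner sum, give each block an auxiliary register that stores its index, and read the product from right to left.

- The first factor of a block acts as $\sum_iW_i\otimes e_i$, of norm at most $\sigma$.
- Each intermediate factor acts as $\sum_iW_i\otimes e_ie_i^{\mathsf T}$, of norm at most $R$.
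- The last factor acts as $\sum_iW_i\otimes e_i^{\mathsf T}$, of norm at most $\sigma$.

The same bounds hold with $W_i^{\mathsf T}$ in place of $W_i$. With $q=\lceil\sigma^2/R^2\rceil$, the inner sum therefore has norm at most $R^{2p}q^{|\mathcal P|}$. This is its exact value when the coefficients are $q$ scalars equal to $R$. Hence
$$\mathbb E\|Y\|^{2p}\le Dp\,R^{2p}\,\mathbb E\|G_1G_2^{\mathsf T}\|^{2p},$$
where $G_1,G_2$ are independent $p\times q$ matrices with $\mathcal N(0,1/p)$ entries.

Given $G_2$, the product has the law of $G_3(G_2G_2^{\mathsf T})^{1/2}$, where $G_3$ is a $p\times p$ matrix of the same kind. By (F2) and Gaussian concentration, the $L^{2p}$ norm of $\|G_3\|\|G_2\|$ is $\lesssim1+\sqrt{q/p}$. Finally $(Dp)^{1/2p}\lesssim1$. ∎

### 6.2 Diagonal terms

*Proof of Lemma 6.1.* Fix a constant $q\ge1$. On $U_2^{\otimes q}$, let $\Pi_j$ project onto the subspace in which exactly one factor is parallel to $g_j$ and the others are orthogonal to it. The quadratic form of $K=\sum_jf_jf_j^{\mathsf T}\otimes\Pi_j$ at $x\otimes y^{\otimes q}$ is $q\sum_j\psi_j^2(1-y_j^2)^{q-1}$.

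W.h.p. $\|\sum_j\Pi_j\|\le q\|\sum_jg_jg_j^{\mathsf T}\|\le d$. For fresh uniform unit vectors $g_j'$, put $Y=\sum_jf_jg_j'^{\mathsf T}\otimes\Pi_j$. Then $K=\mathbb E_{g'}YY^{\mathsf T}$, so Lemma 6.3 gives $\mathbb E\|K\|^2\lesssim1$. By (3.1),
$$\mathbb E\Big\|\sum_j\psi_j^2(1-y_j^2)^{q-1}\Big\|_{\rm sos}^2\lesssim q^{-2}.\tag{6.1}$$
The same holds with $x_j$ in place of $y_j$. The case $q=1$ is the first claim.

For $u,w\in[0,1]$ we have
$$(1-uw)^{2k}<2(1-u)^{r-1}+2(1-w)^{r-1}+1/r.$$
Indeed, the right side exceeds $1$ if $\min\{u,w\}\le1/(2r)$. Otherwise the left side is at most $e^{-r}$.

A strictly positive polynomial on $[0,1]^2$ has positive coefficients in the Bernstein basis of a high enough degree. The difference of the two sides is thus a nonnegative combination of products of $u,1-u,w,1-w$. Substitute $u=x_j^2$ and $w=y_j^2$, and multiply by $\psi_j^2$. The resulting upper bound on $\phi_j^2$ has a sum-of-squares proof of constant degree. Sum over $j$ and apply (6.1) with $q=r$ and $q=1$. This gives $\mathbb E\|\sum_j\phi_j^2\|_{\rm sos}\lesssim1/r\le\eta^2$. ∎

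### 6.3 Cross terms

*Proof of Lemma 6.2.* Put $B_j=f_jg_j^{\mathsf T}$ and $\Theta_j=f_jf_j^{\mathsf T}\otimes g_jg_j^{\mathsf T}$. The preceding proof shows that $\mathbb E\|\sum_j\Theta_j\|\lesssim1$.

*Higher powers.* The matrix $C_{j,\beta}=B_j\otimes\Theta_j^{\otimes(\beta-1)/2}$ represents $\psi_j^\beta$ in the sense of (3.1). For this family, the parameter $\sigma^2$ of (F1) is $O(M/d)$ w.h.p. For $\beta\ge3$ it is also at most $\|\sum_j\Theta_j\|$.

Fix a bipartition $(I,J)$ as in (F3). Applying (F1) to the signs of the $h_j$ with $j\in J$, we get w.h.p.
$$\max_{i\in I}\Big\|\sum_{j\in J}\langle h_i,h_j\rangle C_{j,\beta}\Big\|=\tilde O(\sqrt M/d).\tag{6.2}$$
By symmetry assume $\alpha\ge3$. Apply (F1) to the signs of the $h_i$ in
$$\sum_{i\in I}C_{i,\alpha}\otimes\sum_{j\in J}\langle h_i,h_j\rangle C_{j,\beta}.$$
The parameter $\sigma$ is at most $\|\sum_i\Theta_i\|^{1/2}$ times (6.2). This proves the first claim.

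*The main term.* We average over tensor positions, as in the Kikuchi hierarchy [WEM19, JMX26]. For an operator $B$ on $U_1\oplus U_2$, let $\mathsf A_m(B)$ be the average of the $m$ operators on $(U_1\oplus U_2)^{\otimes m}$ that apply $B$ to a single position. For $J\subseteq[M]$, define
$$K_m(J)=\sum_{\substack{i,j\in J\\ i\ne j}}\langle h_i,h_j\rangle\,B_i\otimes\mathsf A_m(B_j^{\mathsf T}),\qquad\kappa_m=\max_J\mathbb E\|K_m(J)\|,$$
with $K_0=0$. For $w=(x+y)/\sqrt2$ we have $w^{\mathsf T}B_jw=\psi_j/2$. Evaluating the quadratic form at $w^{\otimes(m+1)}$ gives $\mathbb E\|O_{11}\|_{\rm sos}\le4\kappa_m$.

By (F3), it suffices to bound $\sum_{i\in I}f_ig_i^{\mathsf T}\otimes W_i$ for disjoint $I,J$, where
$$W_i=\sum_e\langle h_i,e\rangle\,\mathsf A_m(S_e),\qquad S_e=\sum_{j\in J}\langle h_j,e\rangle B_j^{\mathsf T},$$
and $e$ runs over an orthonormal basis of $U_3$. The $W_i$ are independent of $(f_i,g_i)_{i\in I}$, so Lemma 6.3 applies. By (6.2), $R=\tilde O(\sqrt M/d)$. To bound $\sigma$, use
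$$\sum_{i\in I}W_iW_i^{\mathsf T}\preceq\Big\|\sum_{i\in I}h_ih_i^{\mathsf T}\Big\|\cdot\sum_e\mathsf A_m(S_e)\mathsf A_m(S_e)^{\mathsf T}.$$
The first factor is $O(M/d)$ w.h.p. Expand the second over pairs of positions and pairs $j,j'\in J$. There are three contributions.

- *Equal positions* contribute at most $\frac1m\|\sum_jg_j(f_j\otimes h_j)^{\mathsf T}\|^2$. By (F2), applied to the $g_j$, the norm inside the square has mean $O(\sqrt{M/d})$. Here we use $\sum_jf_jf_j^{\mathsf T}\otimes h_jh_j^{\mathsf T}\preceq\sum_jf_jf_j^{\mathsf T}\otimes I$.
- *Distinct positions with $j=j'$* contribute at most $\|\sum_jB_j^{\mathsf T}\otimes B_j\|=\|\sum_j\Theta_j\|$.
- *Distinct positions with $j\ne j'$* contribute at most $\|K_{m-1}(J)\|$. Indeed, fixing the position of the untransposed factor and summing over the other gives $m-1$ times a copy of $K_{m-1}(J)$.

The sum $\sum_iW_i^{\mathsf T}W_i$ obeys the same bounds with $f$ and $g$ exchanged. Lemma 6.3 and Jensen's inequality now give
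$$\begin{aligned}\kappa_m&\le\tilde O\Big(\frac{\sqrt M}d\Big)+O\Big(\frac{\sqrt M}d\Big)\Big(\sqrt{\frac M{dm}}+1+\sqrt{\kappa_{m-1}}\Big)\\&\le\frac{\kappa_{m-1}}2+\frac{\Gamma_1}{\sqrt m}+\Gamma_2,\end{aligned}$$
where $\Gamma_1=O(M/d^{3/2})$ and $\Gamma_2=\tilde O(\sqrt M/d)$ do not depend on $m$. Since $2\sqrt2+1<4$, induction yields $\kappa_m\le4\Gamma_1/\sqrt m+2\Gamma_2$. ∎

## 7 Random overcomplete 3-tensors

It remains to remove false candidates from the list and to improve the accuracy of the true ones.

**Algorithm 2** (selection).

**Given:** $T$, $s$ and a list of vectors. **Find:** the components.

1. Let $P$ project onto the span of the left singular vectors of the $d\times d^2$ unfolding of $T$ with singular value at most $L=\theta\sqrt d$. Put $\Psi(w)=P\,T(w,w,\cdot)$.
2. Replace each list vector $w$ by $Pw/\|Pw\|$, discarding it if $Pw=0$. Keep it if $\|\Psi(w)-w\|\le c_1\delta$, where $c_1$ is a small absolute constant.
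3. Apply $O(\log d)$ iterations of $w\mapsto\Psi(w)/\|\Psi(w)\|$ to each remaining vector. Output the results, or an arbitrary unit vector if there are none.

**Proposition 7.1.** *There is a constant $c_\delta>0$ with the following property. Let $a_i$ and $E$ be as in Theorem 1.1(a). W.h.p. the following holds for every symmetric $E'$ with $\|E'\|_{\{1\},\{2,3\}}\le c_\delta$ and every list that has a vector within $c_\delta$ of each $a_i$. On input $T=\sum_ia_i^{\otimes3}+E+E'$, Algorithm 2 achieves Hausdorff distance $\tilde O(\theta)+O(\|E'\|_{\{1\},\{2,3\}})$.*

*Proof of Theorem 1.1.* Run Algorithm 1 with $\rho=1$ and $\varepsilon=c_\delta/2$. Add to its list the outputs of $d$ independent runs of the algorithm of [MSS16, Theorem 1.2]. Pass the list to Algorithm 2.

In case (a), $T-a_i^{\otimes3}$ is independent of $a_i$ and has size at most $s$. By Theorem 1.2 with $b=0$ and a union bound, the list approximates every component. Apply Proposition 7.1 with $E'=0$.

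In case (b), we may assume that $\|E\|_{\{1\},\{2,3\}}$ is below a small constant, since the bound is otherwise trivial. The algorithm of [MSS16] then supplies the approximations. Apply Proposition 7.1 with the whole error in the role of $E'$. ∎

*Proof of Proposition 7.1.* The injective norm of a symmetric tensor is attained on the diagonal, so Lemma A.3 gives $\|\sum_ia_i^{\otimes3}\|_{\rm inj}\le1+o(1)$. It follows that $\|T\|_{\rm inj}\le3$ and $\|\sum_ia_i^{\otimes3}\|_F^2\le2n$.

Put $N_i=\sum_{j\ne i}a_j^{\otimes3}+E$. It is independent of $a_i$ and has $\|N_i\|_F^2=O(s)$. By Lemma A.2, w.h.p.
$$\|(I-P)a_i\|\le\|T(a_i)\|_F/L=\tilde O\big(\sqrt{s/d}\,/L\big)=\tilde O(\theta).$$
Unit vectors $u$ in the range of $P$ have $\|N_i(u)\|_F\le2L$. So the same lemma gives $|N_i(a_i,u,u')|=\tilde O(\theta)$ for any two of them.

Let $\bar a_i=Pa_i/\|Pa_i\|$. For some $\zeta=\tilde O(\theta)+\|E'\|_{\{1\},\{2,3\}}$, we conclude that $\|\bar a_i-a_i\|\le\zeta$ and
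$$|T(\bar a_i,u,u')-\langle\bar a_i,u\rangle\langle\bar a_i,u'\rangle|\le\zeta\|u\|\|u'\|\qquad\text{for }u,u'\in\operatorname{range}P.\tag{7.1}$$

*True candidates survive and converge.* Let $w=\bar a_i+e$ be a unit vector in the range of $P$. Then $T(w,w,\cdot)=T(\bar a_i,\bar a_i+2e,\cdot)+T(e,e,\cdot)$ and $2\langle\bar a_i,e\rangle=-\|e\|^2$. By (7.1),
$$\|\Psi(w)-\bar a_i\|\lesssim\zeta+\|e\|^2.$$
For small $c_\delta$, the approximation of each $a_i$ therefore passes step 2. Moreover, there is an absolute constant $c_0>0$ such that step 3 brings any $w$ within $c_0$ of $\bar a_i$ to within $O(\zeta)$ of it.

*All survivors are true candidates.* A survivor has $T(w,w,w)\ge1-c_1\delta$, so $\sum_i\langle a_i,w\rangle^3\ge\delta-c_1\delta-\zeta$. By Lemma A.3, some $i$ has $\alpha=\langle\bar a_i,w\rangle\ge\delta/2$. Take the inner product of $\Psi(w)-w$ with $\bar a_i$ and use (7.1). This gives $\alpha-\alpha^2\le c_1\delta+\zeta$, and hence $1-\alpha\le2c_1+2\zeta/\delta$. For small $c_1$ and $c_\delta$, the vector $w$ is within $c_0$ of $\bar a_i$. ∎

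## A Toolbox

**Lemma A.1.** *Consider one or two orthogonal subspaces, each of dimension $\alpha d$ with $\alpha=\Omega(1)$. Let $\mathcal G$ be a fixed subset of the product of their unit spheres, of measure at least $1/2$. Let $a=b+\rho\gamma$ be $\rho$-smoothed. Except with probability $e^{-c''\alpha d}$, for an absolute constant $c''>0$, the set $\mathcal G$ contains a tuple $(v_i)$ with $\langle a,v_i\rangle\ge\rho\sqrt\alpha/5$ for each $i$.*

*Proof.* Remove from $\mathcal G$ the tuples with some $|\langle b,v_i\rangle|>d^{-1/3}$. They have measure $o(1)$. The projections of $\gamma$ onto the subspaces have independent uniform directions $v_i^*$. By concentration of measure, two things hold outside an event of the stated probability. The projections have length at least $\sqrt\alpha/2$, and some remaining tuple has $\|v_i-v_i^*\|\le1$ for each $i$. For this tuple, $\langle a,v_i\rangle\ge\rho\sqrt\alpha/4-d^{-1/3}$. ∎

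**Lemma A.2.** *Fix a symmetric tensor $N$ and $L>0$, and let $\mathcal E=\{u:\|u\|\le1,\ \|N(u)\|_F\le L\}$. Let $h$ be a uniform unit vector in a fixed subspace of dimension $\Omega(d)$. W.h.p.*
$$\|N(h)\|_F=\tilde O(\|N\|_F/\sqrt d),\qquad\sup_{u,u'\in\mathcal E}|N(h,u,u')|=\tilde O(L/\sqrt d).$$

*Proof.* Write $h$ as a normalized Gaussian vector. The first bound is Gaussian concentration.

For the second, let $\Sigma_0=\sum_eN(e)^2$, summed over an orthonormal basis of $\mathbb R^d$ that extends one of the subspace. By symmetry of $N$, we have $u^{\mathsf T}\Sigma_0u=\|N(u)\|_F^2$. Put $A_0=(I+\Sigma_0/L^2)^{-1/2}$. Every $u\in\mathcal E$ has $\|A_0^{-1}u\|^2\le2$, so the supremum is at most $2\|A_0N(h)A_0\|$. Since
$$\sum_e(A_0N(e)A_0)^2\preceq A_0\Sigma_0A_0\preceq L^2I,$$
the bound follows from (F1). ∎

**Lemma A.3.** *Let $a_1,\dots,a_n$ be independent uniform unit vectors, with $n\le d^{1.7}$. W.h.p. every unit vector $w$ satisfies*
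$$\sum_i\langle a_i,w\rangle^3\le\max\{0,\max_i\langle a_i,w\rangle\}+o(1).$$

*Proof.* Let $\varphi(t)$ be the cube of $t$ after clipping $t$ to $[-d^{-0.4},d^{-0.4}]$. For fixed $w$, the terms $\varphi(\langle a_i,w\rangle)$ are independent and centered. They are bounded by $d^{-1.2}$ and have total variance $O(n/d^3)$. Bernstein's inequality and a $d^{-3}$-net bound their sum, uniformly in $w$, by $\tilde O(\sqrt n/d+d^{-0.2})=o(1)$.

By (F2), Gaussian concentration and a union bound, every set $S$ of at most $d^{0.9}$ indices has $\|\sum_{i\in S}a_ia_i^{\mathsf T}\|\le1+o(1)$. So at most $2d^{0.8}$ of the values $t_i=\langle a_i,w\rangle$ are clipped, and their squares sum to at most $1+o(1)$. Each of them satisfies $t_i^3-\varphi(t_i)\le\max\{0,t_i\}\,t_i^2$. Summing these bounds completes the proof. ∎
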